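# A Direct Approach to the Optimal Weights in Local Modelling

Claude

*Autonomous unpublished manuscript*

## Abstract

A function value can be estimated from noisy samples by a weighted sum, with weights that minimize an upper bound on the mean square error. For scalar functions with a Lipschitz derivative and constant noise variance, Roll, Nazin and Ljung showed that these weights approach the Epanechnikov kernel at an interior point of an equidistant design. In this paper, a short proof is given. It completes a square and compares the minimizer with the local linear estimator, using neither optimality conditions nor a formula for the minimizer. The error is $O(N^{-2/5})$ relative to the peak weight, uniformly over the $N$ observations. Their finite-sample formula for the weights, valid for any feasible scalar design, is also derived by elementary means.

## 1 Introduction: Optimal Weights

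Weighted averages of nearby observations are a basic tool in nonparametric statistics and in non-linear system identification. Usually the weights come from a kernel and a bandwidth, see, e.g., [1]. They can also be treated as free variables, chosen to minimize a bound on the mean square error (MSE). This was done by Sacks and Ylvisaker [2] for approximately linear models, and by Roll, Nazin and Ljung [3] for local modelling, where the method later became known as direct weight optimization [4].

The link between the two approaches is Theorem 4.1 of [3]: at an interior point of an equidistant design, the optimized weights are asymptotically those of the Epanechnikov kernel with the classical bandwidth. Our concern is the following question:

- Must the optimization problem be solved before its limit can be found?

A proof that starts by solving it has three tasks:

1. Derive the form of the solution in terms of unknown multipliers.
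2. Determine which weights are positive, zero and negative.
3. Analyze the non-linear equations for the multipliers as $N\to\infty$.

We show that all three can be skipped. One inequality, valid for every $N$, bounds the distance from the optimal weights to the kernel in terms of any non-negative competitor with the same bandwidth. The local linear estimator is such a competitor, and three explicit Riemann sums finish the proof. We then prove the other theorem of [3], on the exact form of the weights. No result from the literature is assumed in either proof.

Section 2 states the problem and reviews earlier work. The inequality is derived in Section 3, and the theorems are proved in Section 4. Section 5 works through a small example, Section 6 treats two extensions, and Section 7 concludes.

## 2 The Min-Max Problem and Earlier Approaches

Suppose that $f(x_0)$ is to be estimated by $\sum_k\alpha_ky_k$ from the data

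$$y_k=f(x_k)+e_k,\qquad k=1,\dots,N. \tag{1}$$

Here $f:\mathbf R\to\mathbf R$ has a derivative with Lipschitz constant $L>0$, and the $e_k$ are independent with mean zero and variance $\sigma^2>0$. Write $\tilde x_k=x_k-x_0$, and call $\alpha\in\mathbf R^N$ *feasible* if

$$\sum_k\alpha_k=1,\qquad \sum_k\alpha_k\tilde x_k=0. \tag{2}$$

For feasible weights, Taylor's formula bounds the MSE by

$$U(\alpha)=\frac{L^2}{4}\Big(\sum_k\tilde x_k^2|\alpha_k|\Big)^2+\sigma^2\|\alpha\|^2, \tag{3}$$

where $\|\cdot\|$ is the Euclidean norm. The function $U$ is strictly convex and tends to infinity with $\|\alpha\|$. It therefore has a unique feasible minimizer $\alpha^{opt}$ whenever (2) can be satisfied.

In [3] the problem is also written as a quadratic program, by replacing $|\alpha_k|$ in both terms of (3) with a variable $s_k\ge|\alpha_k|$. That objective is strictly increasing in each $s_k$, so its solution is $\alpha^{opt}$ with $s_k=|\alpha_k^{opt}|$.

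On the kernel side, let $(t)_+=\max\{t,0\}$. The Epanechnikov kernel and its first moments are

$$K(u)=\tfrac34(1-u^2)_+,\qquad \int K=1,\quad\int uK=0,\quad\int u^2K=\tfrac15 . \tag{4}$$

Given a bandwidth $h>0$, we put

$$n=\frac{15\sigma^2}{L^2h^4},\qquad u_k=\frac{\tilde x_k}{h},\qquad w_k=\frac{K(u_k)}{n},\qquad S_j=\sum_kw_ku_k^j . \tag{5}$$

The kernel weights $w$ need not be feasible. The *local linear estimator* [1] corrects them to

$$\beta_k=w_k\,\frac{S_2-S_1u_k}{S_0S_2-S_1^2}, \tag{6}$$

and substitution shows that $\beta$ satisfies (2) whenever the denominator is non-zero.

The problem (2)–(3) is a special case of the one solved in [2], where the weights are obtained from a system of non-linear equations. The resulting optimal kernels are discussed in [5], and the asymptotic minimax efficiency of the local linear estimator in [6]. The two theorems of [3] are stated there with a reference to the report [7] for proofs. We have not had access to that report, and make no line-by-line comparison with it. The later account in [8], as we recall it, starts from the Karush–Kuhn–Tucker conditions of the quadratic program and goes through the three tasks listed in Section 1. Dai and Schön [9] have simplified the derivation of a related method, which has a different criterion and only the first constraint in (2).

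Our ingredients are classical. The pointwise inequality below is a signed, discrete version of the argument for the optimality of the parabolic kernel, which goes back to Hodges and Lehmann [10], see also [11]. Locating the minimizer of a strongly convex function by means of a nearly optimal point is also a standard device. The contribution here is to combine the two so that the finite problem never has to be solved.

## 3 A Direct, Comparison-Based Approach

In this section the design and the bandwidth $h$ are arbitrary. With $M(\alpha)=\sum_ku_k^2|\alpha_k|$, the definition of $n$ turns (3) into

$$\frac{U(\alpha)}{\sigma^2}=\|\alpha\|^2+\frac{15}{4n}M(\alpha)^2 . \tag{7}$$

We recenter both squares at the values suggested by the kernel:

$$D(\alpha)=\|\alpha-w\|^2+\frac{15}{4n}\Big(M(\alpha)-\frac15\Big)^2 . \tag{8}$$

**Lemma 3.1** *Let $\beta$ be any feasible vector that is non-negative and vanishes where $|u_k|>1$. Then*

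$$\|\alpha^{opt}-w\|^2\le D(\beta). \tag{9}$$

*Proof:* Let $\alpha$ be feasible. We have $K(u_k)=\frac34(1-\min\{u_k^2,1\})$ and $\min\{u_k^2,1\}\,\alpha_k\le u_k^2|\alpha_k|$. Since $\sum_k\alpha_k=1$, it follows that

$$\sum_kw_k\alpha_k\ge\frac{3}{4n}\big(1-M(\alpha)\big),$$

with equality for $\alpha=\beta$. Expanding (8) therefore gives

$$D(\alpha)=\frac{U(\alpha)}{\sigma^2}-2\sum_kw_k\alpha_k-\frac{3}{2n}M(\alpha)+\|w\|^2+\frac{3}{20n}\le\frac{U(\alpha)}{\sigma^2}+c,$$

where $c=\|w\|^2-\frac{27}{20n}$, again with equality for $\alpha=\beta$. Hence

$$\|\alpha^{opt}-w\|^2\le D(\alpha^{opt})\le\frac{U(\alpha^{opt})}{\sigma^2}+c\le\frac{U(\beta)}{\sigma^2}+c=D(\beta).\qquad\square$$

Only the competitor is restricted in sign and support. Nothing of that kind needs to be known about $\alpha^{opt}$.

## 4 The Basic Properties of the Weights

We begin with the main result, Theorem 4.1 of [3], stated here with an error term.

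**Theorem 4.1** *Fix $L,\sigma>0$ and $x_0\in(-1/2,1/2)$, and let*

$$x_k=\frac{k-1}{N-1}-\frac12,\qquad h_N=\Big(\frac{15\sigma^2}{L^2N}\Big)^{1/5},\qquad C_N=\frac1{Nh_N}. \tag{10}$$

*Then, as $N\to\infty$, the minimizer of (3) under (2) satisfies*

$$\alpha_k^{opt}=\frac34C_N\Big(1-\Big(\frac{\tilde x_k}{h_N}\Big)^2\Big)_++C_Nr_k,\qquad k=1,\dots,N, \tag{11}$$

*where $\max_k|r_k|\le\|r\|=O(N^{-2/5})$. The local linear weights (6) with bandwidth $h_N$ satisfy $\|\alpha^{opt}-\beta\|=O(C_NN^{-2/5})$.*

*Proof:* Take $h=h_N$ in (5). Then $n=Nh=1/C_N$ is a constant multiple of $N^{4/5}$, and $w_k$ is the first term on the right of (11).

The $u_k$ form a grid of step $\delta=1/((N-1)h)$. For large $N$ it extends beyond both ends of $[-1,1]$, because $x_0$ is interior and $h\to0$. The functions $u^jK(u)$ are Lipschitz and vanish outside $[-1,1]$, so their Riemann sums $\delta\sum_ku_k^jK(u_k)$ are within $O(\delta)$ of the integrals in (4). Since $1/n=(1-1/N)\delta$ and $1/N=O(1/n)$, we get

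$$S_0=1+O(1/n),\qquad S_1=O(1/n),\qquad S_2=\tfrac15+O(1/n).$$

As $w_k=0$ for $|u_k|>1$, (6) now gives $\beta_k=w_k(1+O(1/n))$ uniformly in $k$. In particular, $\beta$ meets the conditions of Lemma 3.1 for large $N$. Using $\|w\|^2\le\frac{3}{4n}S_0$, we also obtain

$$\|\beta-w\|^2=O(n^{-3}),\qquad M(\beta)=S_2\,(1+O(1/n))=\tfrac15+O(1/n).$$

Thus $D(\beta)=O(n^{-3})$, and (9) yields $\|\alpha^{opt}-w\|=O(n^{-3/2})=O(C_NN^{-2/5})$. This is (11). The statement about $\beta$ follows from the triangle inequality. $\square$

**Remark.** In [3], $C_N$ and $h_N$ are specified only up to factors tending to one. Such factors change the kernel term in (11) by $o(C_N)$, uniformly in $k$, so the approximation holds for every such choice.

The proof of the main theorem is now complete. We turn to Theorem 4.2 of [3], which describes the weights for finite $N$ and whose formula goes back to [2]. The proof eliminates the two constraints in the usual way, by letting two weights compensate for a change in a third.

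**Theorem 4.2** *For any design for which (2) can be satisfied, there are numbers $\mu_1>0$, $\mu_2$ and $\mu_3\ge0$ such that, with $\ell_k=\mu_1+\mu_2\tilde x_k$,*

$$\alpha_k^{opt}=\begin{cases}\ell_k-\mu_3\tilde x_k^2,&\ell_k\ge\mu_3\tilde x_k^2,\\ 0,&|\ell_k|\le\mu_3\tilde x_k^2,\\ \ell_k+\mu_3\tilde x_k^2,&\ell_k\le-\mu_3\tilde x_k^2.\end{cases} \tag{12}$$

*If the $\tilde x_k$ take at least two distinct non-zero values, then $\mu_3>0$.*

*Proof:* Write $\alpha=\alpha^{opt}$. If all $\tilde x_k$ vanish, then $\alpha_k=1/N$ and we take $(\mu_1,\mu_2,\mu_3)=(1/N,0,0)$. Otherwise, put

$$\lambda=\frac{L^2}{4\sigma^2},\qquad B(a)=\sum_k\tilde x_k^2|a_k|,\qquad\mu_3=\lambda B(\alpha).$$

Choose $i$ with $\tilde x_i\ne0$. If $\mu_3>0$, choose it so that $\alpha_i\ne0$ as well. By (2), $\sum_k\alpha_k(\tilde x_k-\tilde x_i)=-\tilde x_i\neq0$, so some $j$ has $\alpha_j\ne0$ and $\tilde x_j\ne\tilde x_i$. Define $\mu_1$ and $\mu_2$ by the two equations

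$$\ell_m=\alpha_m+\mu_3\tilde x_m^2\operatorname{sgn}\alpha_m,\qquad m=i,j.$$

The right side of (12) is the unique minimizer of the convex function

$$\varphi_k(t)=(t-\ell_k)^2+2\mu_3\tilde x_k^2|t|,$$

so we must show that $\alpha_k$ minimizes $\varphi_k$. For $k=i,j$ this holds by construction: $\varphi_k$ is a quadratic polynomial near $\alpha_k$, with derivative zero at $\alpha_k$.

For the other indices, note that every feasible $a$ has $\sum_m\ell_ma_m=\mu_1$, and hence

$$\frac{U(a)}{\sigma^2}=\sum_m\varphi_m(a_m)+\lambda\big(B(a)-B(\alpha)\big)^2+\text{const}. \tag{13}$$

Add a small $\varepsilon$ of either sign to $\alpha_k$. Since $\tilde x_i\ne\tilde x_j$, we can restore (2) by changing $\alpha_i$ and $\alpha_j$ by $O(\varepsilon)$. In (13), the terms $\varphi_i$ and $\varphi_j$ and the square each change by $O(\varepsilon^2)$. Optimality of $\alpha$ thus gives

$$\varphi_k(\alpha_k+\varepsilon)-\varphi_k(\alpha_k)\ge-O(\varepsilon^2).$$

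Both directional derivatives of $\varphi_k$ at $\alpha_k$ are therefore non-negative, and (12) follows by convexity.

Multiplying (12) by $\alpha_k$ and summing, we find

$$\mu_1=\sum_k\ell_k\alpha_k=\|\alpha\|^2+\mu_3B(\alpha)=\frac{U(\alpha)}{\sigma^2}>0. \tag{14}$$

Finally, if $\mu_3=0$, then $B(\alpha)=0$, so $\ell_k=\alpha_k=0$ whenever $\tilde x_k\ne0$. Since $\mu_1>0$, this is possible for at most one value of $\tilde x_k$. $\square$

Together, the two theorems show that the limit in Theorem 4.1 also holds for the exact shape and support of the weights.

**Corollary 4.3** *In the setting of Theorem 4.1, for all large $N$ and all $k$,*

$$\alpha_k^{opt}=\frac34C_N'\Big(1-\Big(\frac{\tilde x_k-c_N}{h_N'}\Big)^2\Big)_+, \tag{15}$$

*where $C_N'/C_N\to1$, $h_N'/h_N\to1$ and $c_N/h_N\to0$.*

*Proof:* Take three grid points $u_k$ nearest to $-\frac12$, $0$ and $\frac12$. By (11) their weights are positive for large $N$, so the first case of (12) applies, and

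$$n\mu_1+n\mu_2h\,u_k-n\mu_3h^2u_k^2=\tfrac34(1-u_k^2)+o(1).$$

Interpolation at these three points gives

$$n\mu_1\to\tfrac34,\qquad n\mu_2h\to0,\qquad n\mu_3h^2\to\tfrac34. \tag{16}$$

So eventually $\mu_2^2<4\mu_1\mu_3$, which rules out the third case of (12). Hence $\alpha_k^{opt}=(\mu_1+\mu_2\tilde x_k-\mu_3\tilde x_k^2)_+$. This is (15) with $c_N=\mu_2/(2\mu_3)$ and $\frac34C_N'=\mu_3(h_N')^2=\mu_1+\mu_3c_N^2$. The limits follow from (16). $\square$

**Remark.** The exact statement made in [3] for symmetric data follows as well. If the design is symmetric about $x_0$, then so is the unique minimizer, and (12) remains true with $-\mu_2$ in place of $\mu_2$. Its right side is non-decreasing in $\ell_k$, so it also holds with $\mu_2=0$. Thus $\alpha_k^{opt}=(\mu_1-\mu_3\tilde x_k^2)_+$ for every $N$, and we may take $c_N=0$ in (15).

## 5 An Example

The comparison can be followed by hand in a small case. Take the design (10) with $N=5$, $x_0=0$, $\sigma=1$ and $L^2=96$, so that $h_N=1/2$ and $n=5/2$. Table 1 lists the three sets of weights.

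Table 1: Kernel, local linear and optimal weights for $N=5$.

| | $\tilde x_k=0$ | $\tilde x_k=\pm1/4$ | $\tilde x_k=\pm1/2$ |
|---|---|---|---|
| $w_k$ | 3/10 | 9/40 | 0 |
| $\beta_k$ | 2/5 | 3/10 | 0 |
| $\alpha_k^{opt}$ | 67/185 | 52/185 | 7/185 |

The last row is feasible and satisfies (12) with $\mu_1=67/185$, $\mu_2=0$ and $\mu_3=\lambda B(\alpha)=240/185$. It therefore minimizes every term of (13), which confirms that it is optimal.

Here $\|\alpha^{opt}-w\|^2\approx0.013$, while Lemma 3.1 gives the bound $D(\beta)=0.025$. The optimal weights use two observations that the competitor ignores. The bound is computed without knowing this.

## 6 Extensions

### 6.1 Non-uniform designs

Let $p>0$ and $h=(15\sigma^2/(pL^2N))^{1/5}$, so that $n=pNh$. Suppose that the design has local density $p$ at $x_0$, in the sense that

$$\frac1n\sum_kg(u_k)\to\int g \tag{17}$$

for every continuous $g$ with compact support. Then Corollary 4.3 holds with $h_N=h$ and $C_N=1/n$.

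Indeed, (17) gives $(S_0,S_1,S_2)\to(1,0,\frac15)$. As in the proof of Theorem 4.1, we get $\beta_k=w_k(1+o(1))$ uniformly in $k$, and $D(\beta)=o(1/n)$. By Lemma 3.1,

$$\frac1n\sum_k\big(n\alpha_k^{opt}-K(u_k)\big)^2\to0.$$

By (17), each of the intervals of length $1/4$ centered at $-\frac12$, $0$ and $\frac12$ eventually contains at least $n/8$ of the $u_k$. Each therefore contains a point where $n\alpha_k^{opt}-K(u_k)=o(1)$. These three points are at least $1/4$ apart, and $K\ge K(5/8)>0$ at all of them. The proof of Corollary 4.3 applies with these points.

### 6.2 The value of the bound

Under (10), with $p=1$, or under (17), the relations (14) and (16) give

$$U(\alpha^{opt})=\sigma^2\mu_1=\frac34\,15^{-1/5}L^{2/5}\Big(\frac{\sigma^2}{pN}\Big)^{4/5}(1+o(1)).$$

This is the constant known from the asymptotic theory of the local linear estimator [1, 6].

## 7 Conclusions

The comparison approach has three main features:

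- The Epanechnikov limit of [3], for an interior point of an equidistant design, follows from Lemma 3.1 and three Riemann sums. The argument needs no multipliers, no non-linear equations and no analysis of the signs of the optimal weights, and it supplies a rate.
- The limit theorem does not depend on the finite-sample formula. That formula has its own elementary proof, and the asymptotics of its parameters can be read off afterwards by interpolation.
- Lemma 3.1 makes no assumption on the spacing of the data, so the same reasoning covers designs with a positive local density.

As in [3], the results concern the minimizer of the upper bound (3). It need not minimize the exact worst-case MSE over functions with a Lipschitz derivative.

## References

[1] J. Fan and I. Gijbels, *Local Polynomial Modelling and Its Applications*, Chapman & Hall, 1996.

[2] J. Sacks and D. Ylvisaker, "Linear estimation for approximately linear models," *Annals of Statistics*, vol. 6, no. 5, pp. 1122–1137, 1978.

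[3] J. Roll, A. Nazin, and L. Ljung, "A non-asymptotic approach to local modelling," in *Proc. 41st IEEE Conference on Decision and Control*, 2002. Also Tech. Rep. LiTH-ISY-R-2482, Linköping University, 2003.

[4] J. Roll, A. Nazin, and L. Ljung, "Nonlinear system identification via direct weight optimization," *Automatica*, vol. 41, no. 3, pp. 475–490, 2005.

[5] T. B. Armstrong and M. Kolesár, "Simple and honest confidence intervals in nonparametric regression," arXiv:1606.01200.

[6] J. Fan, "Local linear regression smoothers and their minimax efficiencies," *Annals of Statistics*, vol. 21, no. 1, pp. 196–216, 1993.

[7] J. Roll, A. Nazin, and L. Ljung, "Non-asymptotic optimal guaranteed MSE function estimation," Tech. Rep. LiTH-ISY-R-2415, Linköping University, 2002.

[8] J. Roll, *Local and Piecewise Affine Approaches to System Identification*, Ph.D. thesis, Linköping University, 2003.

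[9] L. Dai and T. B. Schön, "A new structure exploiting derivation of recursive direct weight optimization," arXiv:1411.4018.

[10] J. L. Hodges, Jr. and E. L. Lehmann, "The efficiency of some nonparametric competitors of the $t$-test," *Annals of Mathematical Statistics*, vol. 27, no. 2, pp. 324–335, 1956.

[11] V. A. Epanechnikov, "Non-parametric estimation of a multivariate probability density," *Theory of Probability and its Applications*, vol. 14, no. 1, pp. 153–158, 1969.
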